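# On optimal classification with nonignorable missing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-class classification when labels are missing according to the exponential tilting model. Mojirsheibani (2021) stated an exponential error bound for this problem that needs no additional data. We show that it fails in the stated generality, and we characterize the distributions for which such a bound is possible. We then allow $k$ of the $n$ sampled units to be followed up. A kernel rule is strongly optimal for every distribution in the model as soon as $k\to\infty$. Under smoothness and margin conditions, a classifier built from close pairs of observations satisfies a uniform, nonasymptotic exponential bound. A matching lower bound gives the minimax excess error as a function of $(n,k)$, with no logarithmic gap.

**Keywords** Classification, nonignorable nonresponse, follow-up sample, exponential bound, minimax rate.

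## 1 Introduction

Nonresponse is nonignorable when the chance of observing a variable depends on its value. Let $X\in\mathbb R^d$ be a covariate vector and $Y\in\{0,1\}$ a label, and let $\delta$ indicate that $Y$ is observed. The model of Kim and Yu (2011) is

$$P\{\delta=1\mid X=x,Y=y\}=\big[1+\exp\{g(x)+\gamma y\}\big]^{-1},\tag{1}$$

with $g$ and $\gamma$ unknown. For binary labels, replacing $e^{\gamma y}$ by a general positive function $\varphi(y)$ gives the same model. To estimate $\gamma$, Kim and Yu (2011) use external or follow-up data, while Shao and Wang (2016) use a covariate excluded from $g$.

Mojirsheibani (2021, Theorem 3 and Corollary 1) proposed a kernel classifier that uses neither device. His bound on the probability of a given excess error has the form $\mathcal N(e^{-c\ell}+\ell e^{-cmh^d})$, where $m+\ell=n$, $h$ is the bandwidth and $\mathcal N$ is a covering number. Example 1 below satisfies all his assumptions, yet no classifier is consistent there. The theorem must therefore be repaired before it can be sharpened.

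Later work adds identifying information. Mojirsheibani, Pouliot and Shakhbandaryan (2022) impose an exclusion restriction. The closest result is that of Mojirsheibani (2025), who treats functional covariates under positivity and Lipschitz conditions. He follows up the nonrespondents among $\ell$ validation units with probability $p_n\to0$. With $k=\ell p_n$, his error bound contains the term $\{\log\mathcal N/(kp_n)\}^{1/2}$, together with the errors of kernel estimators of the nuisance functions. To our knowledge, no minimax rate is known for classification with follow-up under (1).

Our contributions are three-fold.

1. Without follow-up, we give a necessary and sufficient condition for consistent classification. When it holds, a kernel rule obeys a bound $e^{-cn}$ with no density, smoothness, uniform positivity or covering assumption (Theorem 1).
2. With follow-up, we obtain the bound $2e^{-k\beta^2/3}+e^{-cn}$ for an excess error $\beta$, for every distribution satisfying (1) (Theorem 2).
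3. Our main results are Theorems 3 and 4. Suppose that the regression function has smoothness $s$, that $g$ has smoothness $t$, and that the margin exponent is $\alpha$. Under the conditions of those theorems, the minimax excess error has order $\rho^{1+\alpha}$, where

$$\rho=\max\Big\{k^{-1/2},\ \min\big(e_n,\ k^{-\frac{s}{2s+d}}\big)\Big\},\qquad e_n=\max\Big\{n^{-\frac{s}{2s+d}},\ n^{-1/(1+\frac d{2s}+\frac d{4t})}\Big\}.\tag{2}$$

Several ideas come from elsewhere. Identification through a marginal distribution appears in Hirano et al. (2001) and Sadinle and Reiter (2019). The margin analysis follows Audibert and Tsybakov (2007), and the treatment of sequential designs follows the active learning bounds of Castro and Nowak (2008) and Minsker (2012). Our estimator of $e^\gamma$ is of Mantel–Haenszel (1959) type. Second-order projection kernels and the corresponding mixture lower bounds are due to Robins et al. (2008, 2009).

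The exponents in $e_n$ also occur for variance functions (Shen et al., 2020) and conditional treatment effects (Kennedy et al., 2024; see Hou and Li, 2026, for the role of the design density). What is new here is the pair identity (7) for model (1), its use with an unknown design density, and the sharp joint dependence on $n$ and $k$.

Section 2 states the results, Section 3 gives two examples, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Background and distribution-free bounds

Let $(X_i,Y_i,\delta_i)$, $i\le n$, be iid. Write $\mu$ for the law of $X$, $\|\cdot\|_\mu$ for the $L_1(\mu)$ norm, and $\eta(x)=E[Y\mid X=x]$. For a data-based classifier $\psi$, let $L_n(\psi)$ be its error probability given the training information, and let $L^*$ be the error of the Bayes rule $\psi^*=I\{\eta>1/2\}$. Then

$$L_n(\psi)-L^*=\int|2\eta-1|\,I\{\psi\ne\psi^*\}\,d\mu .\tag{3}$$

In particular, the excess error of $I\{\hat\eta>1/2\}$ is at most $2\|\hat\eta-\eta\|_\mu$.

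Without follow-up one observes $(X,A,B)$, where $A=\delta Y$ and $B=\delta(1-Y)$. Put $u=e^g$ and $\theta=e^\gamma$. By (1),

$$a(x):=E[A\mid X=x]=\frac{\eta(x)}{1+\theta u(x)},\qquad b(x):=E[B\mid X=x]=\frac{1-\eta(x)}{1+u(x)}.\tag{4}$$

For $\vartheta>0$ define, with $0/0=0$,

$$\eta_\vartheta=a+(1-a-b)\frac{\vartheta a}{\vartheta a+b},\qquad u_\vartheta=\frac{1-a-b}{\vartheta a+b}.\tag{5}$$

The triple $(\eta_\vartheta,u_\vartheta,\vartheta)$ satisfies (4), and $\eta_\theta=\eta$. Hence each $\vartheta$ defines a law $P_\vartheta$ in model (1), and all these laws give $(X,A,B)$ the same distribution.

Let $\hat a,\hat b$ be the Nadaraya–Watson estimators of $a,b$ computed from the first $m=\lfloor n/2\rfloor$ units, with $h\to0$ and $nh^d\to\infty$. The kernel $K\ge0$ is assumed regular: for some ball $D$ centered at the origin, $\inf_DK>0$ and $\int\sup_{y\in x+D}K(y)\,dx<\infty$. Substituting $\hat a,\hat b$ in (5) gives $\hat\eta_\vartheta$.

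**Theorem 1.** *Fix the law of $(X,A,B)$ and a set $\Theta\subset(0,\infty)$ of at least two candidate values of $\theta$. Let $\inf\Theta<\vartheta_0<\sup\Theta$.*

*(i) Suppose that $\mu\{\eta_\vartheta<1/2<\eta_{\vartheta'}\}>0$ for some $\vartheta,\vartheta'\in\Theta$. Then there is $\beta>0$ such that, for every $n$ and every classifier $\psi$ without follow-up,*
$$P_\vartheta\{L_n(\psi)-L^*\ge\beta\}+P_{\vartheta'}\{L_n(\psi)-L^*\ge\beta\}\ge1 .$$

*(ii) Otherwise, let $\psi=I\{\hat\eta_{\vartheta_0}>1/2\}$. For every $\vartheta\in\Theta$ and $\beta>0$ there is $c>0$ such that $P_\vartheta\{L_n(\psi)-L^*>\beta\}\le e^{-cn}$ for all large $n$.*

To *follow up* a unit means to obtain its label if it is missing. Suppose that the first $k$ units are followed up, and let $\bar Y_k$ be the mean of their labels. Put
$$\hat J(\vartheta)=\frac1{n-m}\sum_{i>m}\hat\eta_\vartheta(X_i).$$
Let $\tilde\theta$ be the smallest minimizer of $|\hat J(\vartheta)-\bar Y_k|$ over $[1/n,n]$, and set $\tilde\psi=I\{\hat\eta_{\tilde\theta}>1/2\}$.

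**Theorem 2.** *For every distribution satisfying (1) and every $\beta>0$, there is $c>0$ such that, for all large $n$ and all $1\le k\le n$,*
$$P\{L_n(\tilde\psi)-L^*>\beta\}\le 2e^{-k\beta^2/3}+e^{-cn}.$$
*Moreover, $L_n(\tilde\psi)\to L^*$ almost surely whenever $k=k_n\to\infty$, however slowly.*

Example 1 shows that $k_n\to\infty$ is also necessary.

### 2.2 A minimax optimal approach

A *covariate design* selects at most $k$ units for follow-up, using $X_1,\dots,X_n$ and independent randomization. A *sequential design* selects them one at a time, and may also use all response indicators and all labels seen so far.

For a function on $[0,1]^d$, let $\|\cdot\|_{C^s}$ be the Hölder norm. It bounds the derivatives of order at most $j=\lceil s\rceil-1$ and the $(s-j)$-Hölder constants of those of order $j$. Fix $s,t>0$, $\alpha\ge0$ and $M\ge2$. Let $\mathcal P$ be the class of laws satisfying (1) and the following assumptions.

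**Assumption B1.** $X$ has a density $f$ on $[0,1]^d$ with $1/M\le f\le M$. If $t>1$, then also $\|f\|_{C^{t-1}}\le M$.

**Assumption B2.** $\|\eta\|_{C^s}\le M$, $\|g\|_{C^t}\le M$, $|\gamma|\le M$, and $1/M\le EY\le1-1/M$.

**Assumption B3.** $\mu\{0<|\eta-1/2|\le\varepsilon\}\le M\varepsilon^\alpha$ for all $\varepsilon>0$.

The density is unknown, and it needs no smoothness when $t\le1$. Assumption B3 is the usual margin condition, which is vacuous for $\alpha=0$.

When $t<s$, the functions $a$ and $b$ are in general only as smooth as $g$, so estimating them wastes the smoothness of $\eta$. We work with pairs instead. For two independent units, the second marked by primes, put

$$H_1(y,y')=(y-A)B'+(y'-A')B,\qquad H_0(y,y')=(1-y-B)A'+(1-y'-B')A.\tag{6}$$

By (4), $\eta-a=\theta ua$ and $1-\eta-b=ub$. Therefore

$$E\big[(H_1-\theta H_0)(\eta(X),\eta(X'))\,\big|\,X=x,X'=x'\big]=\theta\{u(x)-u(x')\}\{a(x)b(x')-a(x')b(x)\}.\tag{7}$$

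The same identity holds with $(Y,Y')$ in place of $(\eta(X),\eta(X'))$. For a close pair, its right side is a product of two small factors.

**The classifier when $e_n\le k^{-s/(2s+d)}$.** Put
$$t_*=\frac{sd}{4s+2d},\qquad\tau=\min(t,t_*),\qquad\text{so that}\qquad e_n=n^{-1/(1+\frac d{2s}+\frac d{4\tau})}.$$
Write $[x]_2$ for the largest integer power of 2 not exceeding $x$. Partition $[0,1]^d$ into *blocks* $Q$ of side $h=[e_n^{1/s}]_2$, and partition these into *cells* $S$ of side $r=[e_n^{1/(2\tau)}]_2$. Their centers are $x_Q$ and $x_S$. Let $z_Q(x)$ be the vector of monomials of degree less than $s$ in $(x-x_Q)/h$. Let $\Pi_S(x,x')$ be the kernel of the orthogonal projection of $L_2(S,dx/r^d)$ onto the polynomials of degree less than $4s$.

A cell is *matched* if it contains at least two of the $X_i$. Its *pair* consists of the two such units with the smallest indices. In the sums below, each term is evaluated at the pair of the cell $S$.

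First draw $\lfloor k/2\rfloor$ matched cells uniformly with replacement, follow up their pairs, and set

$$\hat\theta=\frac{\sum_{\text{draws}}\Pi_S(X,X')H_1(Y,Y')}{\sum_{\text{draws}}\Pi_S(X,X')H_0(Y,Y')}.\tag{8}$$

If this is undefined, set $\hat\theta=1$. Next, on each block $Q$, find the polynomial $p$ of degree less than $s$ that solves the linear system

$$\sum_{S\subset Q\ \text{matched}}z_Q(X)\,\Pi_S(X,X')\,(H_1-\hat\theta H_0)\big(p(X),p(X')\big)=0 .\tag{9}$$

**The classifier when $e_n>k^{-s/(2s+d)}$.** Follow up the first $k$ units and use blocks of side $h=[\rho^{1/s}]_2$. On each block, fit a polynomial $p$ of degree less than $s$ to the labels of these units by least squares.

In both cases, let $\hat\eta$ equal $p$ truncated to $[0,1]$, or $1/2$ on blocks where the system is singular. The classifier is $\hat\psi=I\{\hat\eta>1/2\}$. It uses a covariate design.

**Theorem 3.** *There are $C,c>0$, depending only on $(d,s,t,\alpha,M)$, such that for all $1\le k\le n$ and $\beta>0$,*
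$$\sup_{P\in\mathcal P}P\{L_n(\hat\psi)-L^*>\beta\}\le C\exp\big\{-c\,\beta^{2/(1+\alpha)}/\rho^2\big\},$$
*where $\rho$ is given by (2). Also, $\sup_{\mathcal P}\{EL_n(\hat\psi)-L^*\}\le C\rho^{1+\alpha}$.*

**Theorem 4.** *Let $\alpha\le1$ and $\alpha\max(s,t)\le d$, and let $M$ exceed a constant depending on $(d,s,t,\alpha)$. There is $c>0$ such that, for all $1\le k\le n$, every covariate design and every classifier $\psi$,*
$$\sup_{P\in\mathcal P}\{EL_n(\psi)-L^*\}\ge c\,\rho^{1+\alpha}.$$
*For sequential designs the same bound holds with $k^{-s/(2s+d)}$ in (2) replaced by $k^{-s/(2s+d-\alpha s)}$.*

**Corollary 1.** *Under the conditions of Theorem 4, the minimax excess error over covariate designs has order $\rho^{1+\alpha}$. The complete-data order $n^{-s(1+\alpha)/(2s+d)}$ is attained if and only if $k\gtrsim n^{2s/(2s+d)}$ when $t\ge t_*$, and if and only if $k\gtrsim n$ when $t<t_*$. The rule $\hat\psi$ is also rate optimal among sequential designs if $t\ge t_*$, if $\alpha=0$, or if $k\le e_n^{-(2+d/s-\alpha)}$.*

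**Remark 1.** The loss for $t<t_*$ is caused by nonignorability. If $\gamma$ is known to be zero, the complete cases have regression function $\eta$, and the smoothness of $g$ plays no role. In contrast, our lower bound involving $e_n$ holds even when $\theta=1/2$ is known.

**Remark 2.** The construction of $\hat\psi$ uses $s$ and $t$, but not $\alpha$ or $M$. We do not prove adaptation to $(s,t)$. Nor do we prove optimality outside the range of Theorem 4, or among sequential designs in the cases that Corollary 1 omits.

## 3 Examples

**EXAMPLE 1.** Let $X$ be uniform on $[0,1]^d$ and $a=b=1/4$. By (5), the following two laws generate the same observed data.

| $\theta$ | $e^g$ | $\eta$ | $P\{\delta=1\mid Y=0\}$ | $P\{\delta=1\mid Y=1\}$ | $L^*$ |
|---|---|---|---|---|---|
| $3$ | $1/2$ | $5/8$ | $2/3$ | $2/5$ | $3/8$ |
| $1/3$ | $3/2$ | $3/8$ | $2/5$ | $2/3$ | $3/8$ |

The two excess errors of any rule add up to $1/4$. So for every $n$, under one of the two laws the excess error is at least $1/8$ with probability at least $1/2$.

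Both laws satisfy Assumptions A1–A5 of Mojirsheibani (2021) with $\mathcal F=\{3^y,3^{-y}\}$, a Gaussian kernel, $m\sim\ell\sim n/2$ and $h=n^{-1/(2d)}$. This contradicts Theorem 3 and Corollary 1 of that paper. The gap lies in the display preceding its equation (54). That display uses $E[\delta\mid X,Y]=\pi_\varphi(X,Y)$ for every candidate $\varphi$, although the identity is guaranteed only for the true one.

With $k$ follow-ups, the likelihood ratio of the two laws lies in $[3^{-k},3^k]$. Consistency under both therefore requires $k_n\to\infty$.

**EXAMPLE 2.** Let $d=4$, $s=2$ and $\alpha=1$, so that $t_*=1/2$. For $t=1/2$, about $\sqrt n$ follow-ups give the complete-data excess error $n^{-1/2}$. The usual plug-in bound, obtained by estimating $a$ and $b$ at their own smoothness, is only $n^{-1/5}$ even when $\theta$ is known. For $t=1/4$ there are three phases.

| Follow-up size | $k\le n^{1/3}$ | $n^{1/3}\le k\le n^{2/3}$ | $n^{2/3}\le k\le n$ |
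|---|---|---|---|
| Minimax excess error | $k^{-1}$ | $n^{-1/3}$ | $k^{-1/2}$ |

In the middle phase, additional follow-up under a covariate design does not improve the rate.

## 4 Proofs

We begin with three lemmas. In Lemma 3 and in the proofs of Theorems 3 and 4, all constants depend only on $(d,s,t,\alpha,M)$, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over $\mathcal P$, cells and blocks.

**Lemma 1.** *For every $\vartheta,\varepsilon>0$ there is $c>0$ such that $P\{\|\hat\eta_\vartheta-\eta_\vartheta\|_\mu>\varepsilon\}\le e^{-cn}$ for all large $n$.*

PROOF OF LEMMA 1. For nonnegative numbers with $y+z>0$,
$$\Big|\frac{y'}{y'+z'}-\frac y{y+z}\Big|\le\frac{|y'-y|+|z'-z|}{y+z}.$$
Both $\hat\eta_\vartheta$ and $\eta_\vartheta$ take values in $[0,1]$. Hence, for $0<\lambda<1$,
$$\|\hat\eta_\vartheta-\eta_\vartheta\|_\mu\le\mu\{a+b<\lambda\}+C_\vartheta\lambda^{-1}\big(\|\hat a-a\|_\mu+\|\hat b-b\|_\mu\big).$$
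Since $a+b>0$, the first term is below $\varepsilon/2$ for small $\lambda$. For the second we use the theorem of Devroye and Krzyżak (1989). It states that, for any distribution with bounded response, a regular kernel, $h\to0$ and $mh^d\to\infty$, the $L_1(\mu)$ error of the kernel estimator exceeds a given positive number with probability at most $e^{-cm}$ for large $m$. □

Let $I_S$ indicate that the cell $S$ is matched, and put $q_S=EI_S$. Let $E_S$ denote expectation for two independent complete observations, each conditioned to have its covariate in $S$.

**Lemma 2.** *Take any nonempty collection of cells and put $N=\sum q_S$. Let $\xi_S$ be functions of the pairs with $|\xi_S|\le1$. Then, for $0<\varepsilon\le1$,*
$$P\Big\{\Big|\sum I_S\xi_S-\sum q_SE_S\xi_S\Big|>N\varepsilon\Big\}\le4e^{-N\varepsilon^2/16}.$$

PROOF OF LEMMA 2. Suppose first that $0\le\xi_S\le1$, and let $|\lambda|\le1$. Given the cell memberships of all units, the pairs are independent, with the laws defining $E_S$. Thus
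$$Ee^{\lambda\sum I_S\xi_S}=E\prod m_S^{I_S},\qquad m_S=E_Se^{\lambda\xi_S}.$$
The $m_S$ all lie on the same side of 1, so the factors are monotone functions of the cell counts, all in the same direction. Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998), so the expectation of such a product is at most the product of the expectations. This gives the bound
$$\prod\{1+q_S(m_S-1)\}\le\exp\Big\{\lambda\sum q_SE_S\xi_S+N\lambda^2\Big\}.$$
Taking $\lambda=\pm\varepsilon/4$, a deviation larger than $N\varepsilon/2$ has probability at most $2e^{-N\varepsilon^2/16}$. Apply this to the positive and negative parts of $\xi_S$. □

**Lemma 3.** *For $P\in\mathcal P$ we have $|\Pi_S|\le C$ and $E_S\Pi_S(X,X')\ge1$. If $z$ is a polynomial of degree less than $s$ with $|z|\le1$ on $S$, then*
$$\Big|E_S\big[z(X)\Pi_S(X,X')(H_1-\theta H_0)(\eta(X),\eta(X'))\big]\Big|\le Cr^{2\tau}.$$
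*The same bound holds with $(Y,Y')$ in place of $(\eta(X),\eta(X'))$.*

PROOF OF LEMMA 3. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(S,dx/r^d)$, let $\Pi$ be the projection, and put $\bar f=\langle f,1\rangle$. Rescaling $S$ to the unit cube shows that $|\Pi_S|\le C$. Since the range of $\Pi$ contains the constants, $E_S\Pi_S=\langle\Pi f,\Pi f\rangle/\bar f^2\ge1$.

Put $v=a/(a+b)$, $F=f\cdot(a+b)$, $\tilde u=u-u(x_S)$ and $\tilde v=v-v(x_S)$. Then
$$f(x)f(x')\{a(x)b(x')-a(x')b(x)\}=F(x)F(x')\{\tilde v(x)-\tilde v(x')\}.$$
By (7), the expectation in the lemma equals
$$\frac\theta{\bar f^2}\sum_{i,j\in\{0,1\}}(-1)^{i+j}\big\langle zF\tilde u^i\tilde v^j,\ \Pi(F\tilde u^{1-i}\tilde v^{1-j})\big\rangle .$$
This sum vanishes if $\Pi$ is replaced by the identity. The expectation therefore equals

$$-\frac\theta{\bar f^2}\sum_{i,j}(-1)^{i+j}\big\langle(\mathrm{Id}-\Pi)(zF\tilde u^i\tilde v^j),\ (\mathrm{Id}-\Pi)(F\tilde u^{1-i}\tilde v^{1-j})\big\rangle .\tag{10}$$

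Let $\kappa=\min(\tau,1)$. By (4) and B2, $a+b$ is bounded below, and $u$, $v$ and $a+b$ have bounded $C^\tau$ norms. On $S$, each of $F$, $\tilde u/r^\kappa$ and $\tilde v/r^\kappa$ is therefore bounded. Each also lies within $Cr^{\tau-\kappa}$ of a polynomial of degree less than $s$: take the zero polynomial if $\tau\le1$, and use Taylor's theorem and B1 if $\tau>1$.

Multiplying these approximations gives polynomials of degree less than $4s$. Hence the two residuals in each term of (10) have norms at most $Cr^{(i+j)\kappa+\tau-\kappa}$ and $Cr^{(2-i-j)\kappa+\tau-\kappa}$. Their product is at most $Cr^{2\tau}$. □

**PROOF OF THEOREM 1.** (i) By (3), the two excess errors of any rule add up to at least
$$2\beta:=\int_{\{\eta_\vartheta<1/2<\eta_{\vartheta'}\}}\min(1-2\eta_\vartheta,\ 2\eta_{\vartheta'}-1)\,d\mu>0 .$$
The data have the same law under $P_\vartheta$ and $P_{\vartheta'}$, and the claim follows.

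(ii) Fix $\vartheta\in\Theta$. We claim that for almost every $x$ with $\eta_\vartheta(x)\ne1/2$, the number $\eta_{\vartheta_0}(x)$ lies strictly on the same side of $1/2$. This is clear if $\vartheta=\vartheta_0$. Otherwise choose $\vartheta'\in\Theta$ strictly on the other side of $\vartheta_0$. By (5), $\eta_\cdot(x)$ is either constant or strictly increasing. If the claim fails at $x$, then $\eta_\vartheta(x)$ and $\eta_{\vartheta'}(x)$ lie strictly on opposite sides of $1/2$, which happens only on a null set.

By (3), the excess error is therefore at most
$$\mu\{0<|\eta_{\vartheta_0}-1/2|\le\lambda\}+\lambda^{-1}\|\hat\eta_{\vartheta_0}-\eta_{\vartheta_0}\|_\mu$$
for every $\lambda>0$. Choose $\lambda$ so that the first term is below $\beta/2$, and apply Lemma 1. □

**PROOF OF THEOREM 2.** Take $n$ so large that $\theta\in[1/n,n]$. Put $J(\vartheta)=\int\hat\eta_\vartheta\,d\mu$ and $\Delta=\sup_{[1/n,n]}|\hat J-J|$. For each $x$, $\hat\eta_\vartheta(x)$ is continuous and nondecreasing in $\vartheta$.

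Given the first $m$ units, choose a grid of at most $2+1/\varepsilon$ points of $[1/n,n]$, including the endpoints, along which $J$ has increments at most $\varepsilon$. Monotonicity and Hoeffding's inequality give
$$P\{\Delta>2\varepsilon\}\le2(2+1/\varepsilon)e^{-n\varepsilon^2}.$$

Monotonicity also gives $\|\hat\eta_{\tilde\theta}-\hat\eta_\theta\|_\mu=|J(\tilde\theta)-J(\theta)|$. The value $\hat J(\tilde\theta)$ is the projection of $\bar Y_k$ onto an interval containing $\hat J(\theta)$, so
$$|\hat J(\tilde\theta)-\hat J(\theta)|\le|\bar Y_k-\hat J(\theta)|\le|\bar Y_k-EY|+\|\hat\eta_\theta-\eta\|_\mu+\Delta .$$
Consequently,
$$L_n(\tilde\psi)-L^*\le2|\bar Y_k-EY|+4\|\hat\eta_\theta-\eta\|_\mu+6\Delta .$$
The first term exceeds $2\beta/\sqrt6$ with probability at most $2e^{-k\beta^2/3}$. The sum of the other two exceeds $(1-2/\sqrt6)\beta$ with probability at most $e^{-cn}$. Finally, the first term tends to zero almost surely by the strong law, and the other two do so by the Borel–Cantelli lemma. □

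**PROOF OF THEOREM 3.** We first prove that, for all $x\in[0,1]^d$ and $\varepsilon>0$,

$$P\{|\hat\eta(x)-\eta(x)|>\varepsilon\}\le Ce^{-c\varepsilon^2/\rho^2}.\tag{11}$$

Since $|\hat\eta-\eta|\le1$, we may adjust constants and assume that $\rho$ is small, so that $k$ and $n$ are large. For the same reason it suffices to fix a small constant $\varepsilon_0$ and show, for $\rho\le\varepsilon\le\varepsilon_0$, that $|\hat\eta(x)-\eta(x)|\le C\varepsilon$ outside an event of probability $Ce^{-c\varepsilon^2/\rho^2}$. We call such events *negligible*.

Let $Q$ be the block containing $x$ and write $z=z_Q$. Let $p^*$ be the Taylor polynomial of $\eta$ at $x_Q$ of degree $\lceil s\rceil-1$, so that $|p^*-\eta|\le Ch^s$ on $Q$. In Steps 1–3 we assume $e_n\le k^{-s/(2s+d)}$, so that $\rho=\max(k^{-1/2},e_n)$.

*Step 1: the number of pairs.* Since $\tau\le t_*<s/2$, we have $r/h\to0$. Since $d/(4\tau)\ge1+d/(2s)$, we have $nr^d\le1$. The count in a cell is binomial with mean of order $nr^d$, so $q_S\asymp(nr^d)^2$. Hence
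$$N_Q:=\sum_{S\subset Q}q_S\asymp n^2h^dr^d\asymp e_n^{-2},\qquad q_S/N_Q\asymp(r/h)^d .$$
The sum $N$ of $q_S$ over all cells satisfies $N\ge N_Q$ and $q_S/N\asymp r^d$.

*Step 2: the estimator $\hat\theta$.* Summing over all cells, define
$$D_1=\frac1N\sum I_S\Pi_S\,(H_1-\theta H_0)(Y,Y'),\qquad D_0=\frac1N\sum I_S\Pi_S\,H_0(Y,Y'),\qquad\hat N=\sum I_S .$$
Lemma 3 gives $|ED_1|\le Ce_n$. By (4) and (6),
$$E_S[\Pi_SH_0(Y,Y')]=2(uab)(x_S)\,E_S\Pi_S+o(1).$$
Since $uab\ge c\eta(1-\eta)$ and $E_S\Pi_S\ge1$, we get $ED_0\ge c\int\eta(1-\eta)\,dx-o(1)$. The function $\eta$ takes the value $EY\in[1/M,1-1/M]$ somewhere, and its modulus of continuity is uniform over $\mathcal P$. Hence $ED_0\ge c$.

By Lemma 2, outside a negligible event, $D_1$, $D_0$ and $\hat N/N$ are within $\varepsilon$ of their means. Let $\bar D_1,\bar D_0$ be the averages of the same summands over the cells drawn in (8). Given the complete data, they have means $(N/\hat N)D_1$ and $(N/\hat N)D_0$. By Hoeffding's inequality they are within $\varepsilon$ of these means outside a negligible event. Then $\bar D_0\ge c$ and $|\bar D_1|\le C\varepsilon$, so

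$$|\hat\theta-\theta|=|\bar D_1/\bar D_0|\le C\varepsilon .\tag{12}$$

*Step 3: the local system.* Write $p=p^*+z^\top\omega$. After division by $N_Q$, system (9) becomes $G(\hat\theta)\omega=-\Psi(\hat\theta)$, where
$$G(\vartheta)=\frac1{N_Q}\sum_{S\subset Q}I_S\Pi_S\,z(X)\big\{(\vartheta A'+B')z(X)+(\vartheta A+B)z(X')\big\}^\top,$$
$$\Psi(\vartheta)=\frac1{N_Q}\sum_{S\subset Q}I_S\Pi_S\,z(X)\,(H_1-\vartheta H_0)\big(p^*(X),p^*(X')\big).$$
Lemma 3 gives $|E\Psi(\theta)|\le C(r^{2\tau}+h^s)\le Ce_n$. The functions $z$, $a$ and $b$ vary by $o(1)$ on a cell, so
$$EG(\theta)=\sum_{S\subset Q}\frac{q_S}{N_Q}\,2(\theta a+b)(x_S)\,(E_S\Pi_S)\,z(x_S)z(x_S)^\top+o(1).$$
The scalar weights are at least $c(r/h)^d$. The Riemann sum $(r/h)^d\sum_Sz(x_S)z(x_S)^\top$ converges to the Gram matrix of the monomials on $[-1/2,1/2]^d$, which is positive definite. Thus $y^\top EG(\theta)y\ge c|y|^2$ for all vectors $y$.

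By Lemma 2, outside a negligible event, $\sum_{S\subset Q}I_S\le2N_Q$ and all entries of $G(\theta)$ and $\Psi(\theta)$ are within $\varepsilon$ of their means. The first of these facts makes $G$ and $\Psi$ Lipschitz in $\vartheta$ with a bounded constant, so no independence from $\hat\theta$ is needed. Together with (12), and for $\varepsilon_0$ small, this gives $\|G(\hat\theta)^{-1}\|\le C$ and $|\Psi(\hat\theta)|\le C\varepsilon$. Hence $|\omega|\le C\varepsilon$, and (11) follows.

*Step 4: the case $e_n>k^{-s/(2s+d)}$.* Here $\rho=k^{-s/(2s+d)}$ and $kh^d\asymp\rho^{-2}$. The normal equations are $G\omega=-\Psi$, where
$$G=\frac1{kh^d}\sum_{i\le k,\,X_i\in Q}z(X_i)z(X_i)^\top,\qquad\Psi=\frac1{kh^d}\sum_{i\le k,\,X_i\in Q}z(X_i)\{p^*(X_i)-Y_i\}.$$
By B1, the eigenvalues of $EG$ are bounded below and $|E\Psi|\le C\rho$. By Bernstein's inequality, an entry deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-ckh^d\varepsilon^2}$. So (11) follows as in Step 3.

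*Step 5: the excess error.* Define $\varepsilon$ by $\beta=4M\varepsilon^{1+\alpha}$. We may assume $\varepsilon\ge\rho$, since otherwise the bound is trivial for large $C$. By B3, the region $\{|\eta-1/2|\le\varepsilon\}$ contributes at most $\beta/2$ to (3). Let $T$ be the remaining contribution.

If $\hat\psi(x)\ne\psi^*(x)$, then $|\hat\eta(x)-\eta(x)|\ge|\eta(x)-1/2|$. Apply (11) and B3 on the sets $\{2^j\varepsilon<|\eta-1/2|\le2^{j+1}\varepsilon\}$ to get
$$ET\le C\sum_{j\ge0}(2^j\varepsilon)^{1+\alpha}e^{-c4^j\varepsilon^2/\rho^2}\le C\beta e^{-c\varepsilon^2/\rho^2}.$$
Markov's inequality for $P\{T>\beta/2\}$ gives the exponential bound. Integration over $\beta$ gives the bound on the mean. □

**PROOF OF THEOREM 4.** Throughout, $X$ is uniform on $[0,1]^d$. Put $\Omega(x)=\frac18(|x|/\sqrt d)^{d/\alpha}$ if $\alpha>0$, and $\Omega=0$ if $\alpha=0$. Since $\alpha\max(s,t)\le d$, this function has bounded $C^s$ and $C^t$ norms on $[-1,1]^d$.

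For $\alpha>0$, the set $\{\Omega\le y\}\subset\mathbb R^d$ has volume proportional to $y^\alpha$. As $\alpha\le1$, the set where $\Omega$ lies in a given interval of length $\varepsilon$ has volume at most $C\varepsilon^\alpha$. For $\alpha=0$, Assumption B3 needs no verification.

*Step 1: the term $k^{-1/2}$.* Put $y=1/2-\Omega$, $a=y/2$ and $b=(1-y)/2$. Consider the laws $P_\vartheta$ of (5) with $\vartheta=e^{\pm\lambda}$, where $\lambda=k^{-1/2}$. For these laws,
$$\eta_\vartheta=\frac y2+\frac{\vartheta y}{2(\vartheta y+1-y)},\qquad g=-\log(\vartheta y+1-y).$$
Both are smooth functions of $y$, and $1/2\le\partial\eta_\vartheta/\partial y\le C$. Hence both laws belong to $\mathcal P$ for large $M$.

At $y=1/2$ the two regression functions equal $1/2\pm\frac14\tanh(\lambda/2)$. On the set $\{\Omega\le c\lambda\}$, whose measure is at least $c\lambda^\alpha$, they therefore lie on opposite sides of $1/2$ at distance at least $c\lambda$. So the two excess errors of any rule add up to at least $c\lambda^{1+\alpha}$.

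Before follow-up, the data have the same law in both cases. Each newly revealed label is Bernoulli with log-odds differing by $2\lambda$, and adds at most $\lambda^2/2$ to the Kullback–Leibler divergence KL. By the chain rule and Pinsker's inequality, the total variation distance is at most $1/2$ for any sequential design. This gives the lower bound $ck^{-(1+\alpha)/2}$.

*Step 2: a family of regression functions.* Now let $\lambda>0$ be at most a small constant, and put $w=[\lambda^{\alpha/d}]_2$ and $h=[\lambda^{1/s}]_2\le w$. Let $R\subset[0,1]^d$ be a dyadic cube of side $w$ and center $x_R$, to be chosen in Step 5. Split it into $\nu=(w/h)^d$ blocks $Q_j$ of side $h$.

Fix two smooth functions with values in $[0,1]$. The first, $\chi$, equals 1 on $[-1/2,1/2]^d$ and vanishes outside $[-1,1]^d$. The second, $\phi$, is radial with compact support in $(-1/2,1/2)^d$, equals 1 near the origin, and has nonzero gradient wherever $0<\phi<1$. Put $\phi_j(x)=\phi((x-x_{Q_j})/h)$ and $y_0=1/2-\lambda$. For $\sigma\in\{0,1\}^\nu$, define
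$$\eta^\sigma(x)=y_0-\Omega(x-x_R)\Big\{1-\chi\Big(\frac{x-x_R}w\Big)\Big\}+2\lambda\sum_j\sigma_j\phi_j(x)^2 .$$

The middle term vanishes on $R$. For $\alpha>0$, its derivatives of order $i$ are $O(|x-x_R|^{d/\alpha-i})$ uniformly in $w$, so its $C^s$ norm is bounded. The last term has bounded $C^s$ norm because $\lambda h^{-s}\le C$.

Next we check B3. For $\varepsilon\le\lambda/2$, the set $\{|\eta^\sigma-1/2|\le\varepsilon\}$ lies in $\bigcup_j\{|2\phi_j^2-1|\le\varepsilon/\lambda\}$. Its measure is at most $Cw^d\varepsilon/\lambda\le C\varepsilon^\alpha$. For $\varepsilon>\lambda/2$, it lies in $(x_R+[-w,w]^d)\cup\{\Omega(\cdot-x_R)\le\varepsilon\}$, which also has measure at most $C\varepsilon^\alpha$.

*Step 3: selection functions that hide the bumps.* Take $\theta=1/2$. If $t\ge t_*$, take $u\equiv1$.

If $t<t_*$, split each block into cells $S$ of side $r=[\lambda^{1/(2t)}]_2\le h$. With independent variables $\xi_S$ uniform on $[0,1]$, define
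$$Z_j(x)=\cos\Big\{2\pi\sum_{S\subset Q_j}\xi_S\,\chi\Big(\frac{x-x_S}r\Big)\Big\},\qquad x\in Q_j .$$
The derivatives of $Z_j$ of order $i$ are $O(r^{-i})$. Its restrictions to sets that are pairwise more than $2r$ apart in the sup norm are independent. For each $x$, one of the $\xi_S$ has coefficient 1, so the sum is uniform modulo 1. Consequently

$$E\{c_1+c_2Z_j(x)\}^{-1}=(c_1^2-c_2^2)^{-1/2}\qquad\text{whenever }c_1>|c_2| .\tag{13}$$

Define the polynomials
$$\ell_1(y)=\frac{3y}{y_0},\qquad\ell_0(y)=\frac{2(1-y)}{1-y_0},\qquad U=\frac{\ell_1^2-\ell_0^2-3}2,\qquad V=(1+U)^2-\ell_0^2=(2+U)^2-\ell_1^2 .$$
Then $U(y_0)=1$, $V(y_0)=0$ and $V'(y_0)=36/y_0+24/(1-y_0)$. So $V(y)=(y-y_0)W(y)$, where $W$ is a polynomial with bounded coefficients and $W\ge1$ on $[y_0,y_0+2\lambda]$ for small $\lambda$.

On each block with $\sigma_j=1$, set
$$u=U(\eta^\sigma)+\sqrt{V(\eta^\sigma)}\,Z_j=U(\eta^\sigma)+\phi_j\sqrt{2\lambda W(\eta^\sigma)}\,Z_j ,$$
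and set $u=1$ elsewhere. The function $u-1$ is smooth, and its derivatives of order $i\ge0$ are $O(\sqrt\lambda\,r^{-i})$. Since $\sqrt\lambda\,r^{-t}\le C$, the norm $\|\log u\|_{C^t}$ is bounded. Every realization therefore gives a law in $\mathcal P$ for large $M$.

By (4) and (13), at every $x\in R$ and for every $\sigma$,

$$E_\xi\,a(x)=\frac{2\eta^\sigma}{\ell_1(\eta^\sigma)}=\frac{2y_0}3,\qquad E_\xi\,b(x)=\frac{1-\eta^\sigma}{\ell_0(\eta^\sigma)}=\frac{1-y_0}2 .\tag{14}$$

Thus a single unit that is not followed up carries no information about $\sigma$.

*Step 4: the information bound.* Let $\mathbb P_\sigma$ be the law of all the training information, averaged over $\xi$. Let $k_j$ be the number of units followed up in $Q_j$. Suppose $\sigma_j=1$, and obtain $\sigma'$ by setting that coordinate to 0. We claim that, for every sequential design,

$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le C\lambda^2(\Lambda+\mathbb E_\sigma k_j),\qquad\Lambda=\begin{cases}nh^d,&t\ge t_*,\\ n^2h^dr^d,&t<t_*.\end{cases}\tag{15}$$

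If $t\ge t_*$, even the complete data have divergence at most $C\lambda^2nh^d$. So let $t<t_*$.

Condition on the covariates, the randomization, and the complete data outside $Q_j$. These have the same law under both hypotheses, and they are independent of $Z_j$. Call a unit in $Q_j$ *crowded* if another unit in $Q_j$ lies within sup-distance $2r$ of it, and *isolated* otherwise. Reveal the labels of all crowded units, which can only increase the divergence. Under either hypothesis, the isolated units are independent of one another and of the crowded group.

By (14), $(A_i,B_i)$ has the same law under both hypotheses for an isolated unit. If its label is missing, that label equals 1 with conditional probability
$$\frac{\eta-E_\xi a}{1-E_\xi a-E_\xi b}.$$
This probability is near $2/5$ and differs by $O(\lambda)$ between the hypotheses. By the chain rule, the isolated units contribute at most $C\lambda^2\mathbb E_\sigma k_j$.

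For the crowded units, let $p_0$ be the law of $(Y,\delta)$ given $X=x\in Q_j$ under $\sigma'$. Its four probabilities are bounded below. Let $p_Z(\cdot\mid x)$ be the corresponding law under $\sigma$ given $Z=Z_j$. With an independent copy $Z'$ of $Z$, put
$$\Gamma_i=\sum_{o\in\{0,1\}^2}\frac{\{p_Z(o\mid X_i)-p_0(o)\}\{p_{Z'}(o\mid X_i)-p_0(o)\}}{p_0(o)} .$$
The four probabilities are $a$, $b$, $\eta-a$ and $1-\eta-b$. Hence $|\Gamma_i|\le C\lambda$, and (14) gives $E\Gamma_i\le C\lambda^2$. Each $1+\Gamma_i$ is nonnegative, so the chi-squared divergence $\mathcal D$ of the crowded group satisfies
$$1+\mathcal D=E\prod_{i\text{ crowded}}(1+\Gamma_i)\le E\exp\sum_{i\text{ crowded}}\Gamma_i .$$

Let $n_S$ be the number of crowded units in the cell $S$. The sum of the $\Gamma_i$ over this cell is bounded in absolute value by $C\lambda n_S$, and its mean is at most $C\lambda^2n_S$. Color the cells by their grid coordinates modulo 4. Sums belonging to cells of one color are independent. Hölder's inequality over the $4^d$ colors, followed by Hoeffding's lemma, gives
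$$\log(1+\mathcal D)\le C\lambda^2\sum_Sn_S^2 .$$
Now $\sum n_S^2=\sum n_S+\sum n_S(n_S-1)$ is at most twice the number of ordered pairs of distinct units in $Q_j$ within sup-distance $2r$. That number has mean at most $n^2h^d(4r)^d$. Since $\mathrm{KL}\le\log(1+\mathcal D)$, claim (15) follows.

*Step 5: Assouad's argument.* The set $\{\phi_j=1\}$ has volume $ch^d$. On it, $|2\eta^\sigma-1|=2\lambda$ and the Bayes rule equals $\sigma_j$. Pair each $\sigma$ having $\sigma_j=1$ with its neighbor $\sigma'$. At any point of this set, the probabilities of disagreeing with the Bayes rule under $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ add up to at least one minus their total variation distance. Averaging over $\sigma$, and using the inequalities of Pinsker and Jensen, we obtain

$$\sup_{\mathcal P}\{EL_n(\psi)-L^*\}\ge c\lambda w^d\Big(1-\sqrt{\bar K/2}\Big),\qquad\bar K\le C\lambda^2\Big(\Lambda+\frac{2k_R}\nu\Big).\tag{16}$$

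Here $\bar K$ is the average of the divergences (15) over $j$ and over the $\sigma$ with $\sigma_j=1$, and $k_R=\max_\sigma\mathbb E_\sigma\sum_jk_j$.

For $\lambda\le e_n$, the definition of $e_n$ gives $\lambda^2\Lambda\le(\lambda/e_n)^2$ in both cases of (15).

Under a covariate design, the expected number of follow-ups in a given cube is the same for all our laws. We can therefore choose $R$ so that $k_R\le kw^d$, and then $\lambda^2k_R/\nu\le k\lambda^{2+d/s}$. Take $\lambda=c_0\min(e_n,k^{-s/(2s+d)})$ with $c_0$ small. Then $\bar K\le1/2$, and (16) gives the lower bound $c\lambda^{1+\alpha}$.

Under a sequential design, any choice of $R$ has $k_R\le k$, so $\lambda^2k_R/\nu\le Ck\lambda^{2+d/s-\alpha}$. In this case take $\lambda=c_0\min(e_n,k^{-s/(2s+d-\alpha s)})$. Combining either bound with Step 1 completes the proof. □

**PROOF OF COROLLARY 1.** The first statement combines Theorems 3 and 4. The second follows from (2), because $e_n=n^{-s/(2s+d)}$ when $t\ge t_*$, while $e_n$ is larger by a power of $n$ when $t<t_*$.

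For the third, compare the two lower bounds in Theorem 4. They coincide if $\alpha=0$ or $k\le e_n^{-(2+d/s-\alpha)}$. If $t\ge t_*$, Step 4 bounds the divergence of the complete data by $C\lambda^2\Lambda$, so the term $k_R$ can be dropped from (16). We may then take $\lambda=c_0e_n$ for any design. With Step 1, this gives the order $\max(k^{-1/2},e_n)^{1+\alpha}=\rho^{1+\alpha}$. □
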